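# One motor suffices: small-time global controllability and integral control of almost every planar arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that gyroscopic forces can take the place of missing actuators when the torque is not bounded in advance. For every $n$, almost every planar arm with $n$ revolute joints can be steered between any two states, in any prescribed time $T$, by the shoulder motor alone. This holds under gravity, viscous friction and known constant disturbances. For small $T$ the required torque is of order $T^{-2}$, as under full actuation. For arms whose centers of mass lie on the links, and which satisfy one nondegeneracy condition, we determine the exceptions exactly: some groups of links, once parallel, stay parallel under every torque. Finally, consider a non-exceptional arm with a known model, and an equilibrium with controllable linearization. We obtain a sampled-data integral controller that stabilizes this equilibrium globally, in a prescribed time, despite an unknown constant matched disturbance.

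**Keywords:** underactuated systems, gyroscopic forces, controllability, integral control, port-Hamiltonian, tuning

## I. Introduction

Chan-Zheng, Muñoz-Arias and Scherpen [1] propose an integral controller for fully actuated port-Hamiltonian (pH) mechanical systems. Its purpose is to use the gyroscopic forces, rather than cancel them, to obtain global exponential stability at a tunable rate. They leave the underactuated case open. There the gyroscopic forces are indispensable. Without them and without friction, bounded potential forces change the unactuated momenta at a bounded rate, so no controller is globally exponentially stabilizing. We ask whether these forces are also sufficient.

Integral action for underactuated systems is available once an energy-shaping controller has been found, and gives asymptotic stability under a detectability condition [2]. Local exponential stabilization by energy shaping is characterized in [3] for one degree of underactuation. For planar arms, controllability with a single passive joint is studied in [4], and swing-up of the two-link Pendubot in [5]; see also the survey [6]. For $n$ links and one motor, [7] analyzes the linearization at the upright position. To our knowledge, global controllability with one motor and arbitrarily many passive joints has not been established, even with unlimited time. Local methods face an obstruction: a single-input system with several degrees of freedom (DoF) and no potential is never small-time locally controllable from rest [8].

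The contributions of this paper are the following.

- (i) On a torus, a rank condition on the inertia and input matrices implies small-time global controllability, with optimal orders for the torque and the momentum overshoot.
- (ii) Almost every planar arm driven at the shoulder satisfies this condition. For nondegenerate arms with in-line centers of mass, we give a necessary and sufficient algebraic criterion. This is the main result.
- (iii) Under the rank condition, a model-based sampled-data integral controller globally stabilizes any equilibrium with controllable linearization, in a prescribed time.

Item (i) combines classical tools: symmetric products [9], [10], controllability under a recurrent drift [11], [12], and a time rescaling that makes quadratic terms dominant, as in Coron's work on fluids [13]. The difficulty lies in (ii), where the rank has to be determined at every configuration and for every $n$.

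Section II introduces the systems and the problem. Sections III, IV and V prove (i), (ii) and (iii), respectively. Section VI gives examples and Section VII concludes.

**Notation:** $\mathbb T^n:=(\mathbb R/2\pi\mathbb Z)^n$, $e_j$ is the $j$th basis vector, and $\nabla$ is the Euclidean gradient. The derivative in the direction $a$ is $\partial_a$. We write $a\circ b$ for the componentwise product, $\hat a:=\operatorname{diag}(a)$, $\mathbf 1$ for the vector of ones, and $\mathbf 1_B$ for the indicator vector of an index set $B$.

**Caveat:** $C$ denotes a positive constant that may change from line to line.

## II. Preliminaries and problem formulation

### A. Description of the class of systems

Let $x=(q,p)\in\mathbb T^n\times\mathbb R^n$ and $u\in\mathbb R^m$, and consider

$$
\dot q=\nabla_pH+d_u,\qquad \dot p=-\nabla_qH-D(q)\nabla_pH+Gu+d_m, \tag{1}
$$

with $H=K+V(q)$ and $K=\frac12p^\top M^{-1}(q)p$. The functions $M\succ0$, $V$ and $D$ are smooth on $\mathbb T^n$. The matrix $G$ is constant, of rank $m\le n$. The disturbances $d_u,d_m\in\mathbb R^n$ are constant unless stated otherwise, and $d_m$ need not lie in the range of $G$. The *free system* is (1) with $V$, $D$, $d_u$ and $d_m$ equal to zero.

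Differentiating $\sqrt{1+2K}$ and applying Gronwall's inequality gives

$$
\|p(t)\|\le C\mathrm e^{Ct}\Big(1+\|p(0)\|+\int_0^t\|u\|\Big). \tag{2}
$$

Here $C$ depends only on $M$, $G$ and bounds on $\nabla V$, $D$, $d_u$, $d_m$. The estimate also holds for bounded time-varying disturbances. In particular, solutions exist for all $t\ge0$.

### B. Controllability properties

**Definition 1.** System (1) is *controllable* if every state can be steered to every other by a bounded input. It is *small-time globally controllable* (STGC) if this can be done in any prescribed time $T>0$. □

For functions $f,h$ of $q$, set

$$
X_f:=M^{-1}\nabla f,\qquad \langle f:h\rangle:=\nabla f^\top M^{-1}\nabla h .
$$

Let $\mathcal F$ be the smallest set of functions that contains the components of $G^\top q$ and is closed under $\langle\cdot:\cdot\rangle$. These components are multivalued on $\mathbb T^n$, but only their gradients enter.

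**Definition 2.** Let $\Delta(q):=\operatorname{span}\{X_f(q):f\in\mathcal F\}$. The *rank condition* holds if $\Delta(q)=\mathbb R^n$ for every $q$. □

The distribution $\Delta$ is the symmetric closure of the input vector fields [9], [10].

We use three classical facts; see also [14, Chs. 5 and 8]. The first two concern a smooth control-affine system with unconstrained inputs on a connected $k$-dimensional manifold. They assume that the Lie algebra generated by the drift and the input fields spans every tangent space.

- **(F1)** If the drift is complete and its recurrent points are dense, the system is controllable with piecewise constant inputs [11], [12].
- **(F2)** From any state, there are $k$ constant inputs such that, when they are applied in succession, the map from their durations to the final state has rank $k$ at some positive durations [15].
- **(F3)** Each orbit of the group generated by the flows of a family of complete smooth vector fields is a connected immersed submanifold, to which these fields are tangent [16].

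### C. Problem formulation

Determine when an underactuated system (1), in particular an arm with one motor, can be driven to a desired state from every initial state in a prescribed time. Quantify the torque and overshoot that this requires, and reject unknown constant matched disturbances.

## III. Fast steering through the gyroscopic forces

**Theorem 1.** *Assume the rank condition, and fix $V,D,d_u,d_m$. There are $T_\star\in(0,1]$ and $c>0$ such that the following statements hold for all states $x^0=(q^0,p^0)$ and $x^1=(q^1,p^1)$.*

*i) If $0<T(1+\|p^0\|+\|p^1\|)\le T_\star$, a piecewise constant input steers $x^0$ to $x^1$ in time $T$, with*

$$
\|u(t)\|\le c\,T^{-2},\qquad \|p(t)\|\le c\,T^{-1}. \tag{3}
$$

*ii) System (1) is STGC.*

*iii) Apply the input of i) with unknown signals $w_u(t),w_m(t)$ added to $d_u,d_m$. If $\eta:=T\|w_u\|_\infty+T^2\|w_m\|_\infty\le1$, then*

$$
\operatorname{dist}(q(T),q^1)+T\|p(T)-p^1\|\le c\,\eta. \tag{4}
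$$

*iv) For fixed $x^0,x^1$ with $q^0\ne q^1$, neither order in (3) can be improved as $T\to0$, even if $m=n$.*

*Proof.* We start with the free system. Its drift and input fields are the Hamiltonian fields of $K$ and of the components of $-G^\top q$. The Poisson brackets satisfy

$$
\{f,K\}=p^\top X_f,\qquad \{h,\{f,K\}\}=\langle f:h\rangle .
$$

Hence the Lie algebra contains the Hamiltonian fields of $f$ and of $p^\top X_f$ for all $f\in\mathcal F$. These have the form $(0,-\nabla f)$ and $(X_f,*)$, so they span $\mathbb R^{2n}$ at every state. The drift preserves volume and the compact sublevel sets of $K$. By Poincaré's theorem its recurrent points are dense, so (F1) applies.

Fix $a,b\in\mathbb T^n$. Starting from $(a,0)$, apply the $2n$ inputs of (F2), with durations $\xi$ near a point $\xi^0$ of full rank. Follow them by a fixed input, given by (F1), that leads to $(b,0)$ when $\xi=\xi^0$. Since $(a,0)$ is an equilibrium, we may begin by waiting with $u=0$, and choose the waiting time so that the total duration is independent of $\xi$. The map from $\xi$ to the final state is then a local diffeomorphism at $\xi^0$.

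In the variables $s=t/T$, $P=Tp$ and $U=T^2u$, system (1) reads

$$
\begin{aligned}
q'&=M^{-1}P+Td_u,\\
P'&=-\nabla_qK(q,P)+GU-TDM^{-1}P+T^2(d_m-\nabla V).
\end{aligned} \tag{5}
$$

This change of variables leaves the free system unchanged. We may therefore assume that the inputs $U_\xi$ just constructed have total duration one.

To prove i), let $E(\xi,T,q^0,P^0)$ be the state of (5) at $s=1$ under $U_\xi$. It is a finite composition of flows, so it is smooth in all its arguments, including at $T=0$. Moreover,

$$
E(\xi^0,0,a,0)=(b,0),
$$

and $\partial E/\partial\xi$ is invertible at this point. The implicit function theorem solves $E=(q^1,P^1)$ for $\xi$ whenever $(T,q^0,P^0,q^1,P^1)$ is near $(0,a,0,b,0)$, with $U$ and $P$ uniformly bounded. Finitely many of these neighborhoods cover all pairs $(a,b)$. This gives $T_\star$ and (3).

To prove ii), let $T$ be arbitrary. The trajectory from $x^0$ with $u=0$ is bounded on $[0,T]$. Follow it until $T-T'$ and then apply i), with $T'$ sufficiently small.

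To prove iii), note that the added signals perturb the right-hand side of (5) by at most $\eta$. By (2) applied to (5), the nominal and perturbed trajectories stay in a fixed compact set. Gronwall's inequality gives (4), after enlarging $c$.

To prove iv), observe that for $T\le1$ every transfer satisfies

$$
\operatorname{dist}(q^0,q^1)\le CT(1+\|p\|_\infty),\qquad \|p\|_\infty\le C(1+\|p^0\|+T\|u\|_\infty).
$$

For small $T$, this forces $\|p\|_\infty\ge c'/T$ and $\|u\|_\infty\ge c'/T^2$ for some $c'>0$. ∎

**Remark 1.** Bounds (3) and (4) are tuning rules in the single parameter $T$. A faster transfer costs torque and momentum, but the length of the path in $\mathbb T^n$ stays bounded. The terminal error caused by bounded unknown forces tends to zero with $T$, even when they act on passive joints. □

**Remark 2.** Let $D$, $d_u$, $d_m$ vanish, and suppose that $a\ne0$ satisfies $a^\top G=0$ and $\partial_aM\equiv0$. Then $a^\top\dot p=-a^\top\nabla V$ is bounded, which excludes both STGC and global exponential stabilization. This covers every underactuated system with constant inertia. It also covers every planar arm with a passive shoulder, even if all its other joints are actuated. □

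## IV. Planar arms with a single motor

Consider a serial arm with $n\ge2$ revolute joints, the first of which (the shoulder) is fixed at the origin. Let $q_j$ be the absolute angle of link $j$. Only the shoulder is actuated, so $G=e_1$.

Identify the plane with $\mathbb C$. Relative to joint $j$, the next joint is at $l_j\mathrm e^{\mathrm iq_j}$ and the center of mass of link $j$ is at $c_j\mathrm e^{\mathrm iq_j}$. The link has mass $m_j$ and central moment of inertia $J_j$. The parameters range over $m_j,J_j,l_j>0$ and $c_j\in\mathbb C$. Set

$$
\gamma_j:=J_j+m_j|c_j|^2-m_jl_j\overline{c_j}.
$$

For real $c_j>0$, $\gamma_j$ vanishes exactly when the center of percussion of link $j$ about joint $j$ lies at the next joint.

For $\zeta\in\mathbb C^n$, let $v_j:=\sum_{k<j}l_k\zeta_k$, and define the positive definite Hermitian matrix $A$ by

$$
\zeta^*A\zeta=\sum_j\big(m_j|v_j+c_j\zeta_j|^2+J_j|\zeta_j|^2\big).
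$$

This is twice the kinetic energy when $\zeta_j=\dot q_j\mathrm e^{\mathrm iq_j}$. With $\pi_j:=\sum_{k\ge j}m_k(v_k+c_k\zeta_k)$, we have

$$
(A\zeta)_j=J_j\zeta_j+m_j\overline{c_j}(v_j+c_j\zeta_j)+l_j\pi_{j+1}. \tag{6}
$$

The inertia matrix $M$ and a real skew-symmetric matrix $S$ are given by

$$
M_{jk}-\mathrm iS_{jk}=\mathrm e^{-\mathrm iq_j}A_{jk}\mathrm e^{\mathrm iq_k}.
$$

Differentiating yields

$$
\partial_aM=S\hat a-\hat aS,\qquad \partial_aS=\hat aM-M\hat a, \tag{7}
$$

and the free arm obeys

$$
M\ddot q+S(\dot q\circ\dot q)=e_1u. \tag{8}
$$

If all $c_j$ are real, then so is $A$, and

$$
A_{jk}=l_jb_k\quad(j<k),\qquad b_k:=m_kc_k+l_k\sum_{j>k}m_j .
$$

**Definition 3 (Locked pattern).** Let all $c_j$ be real. Take signs $\sigma\in\{\pm1\}^n$ and a partition of $\{1,\dots,n\}$ into $r<n$ blocks, and put $A^\sigma:=\hat\sigma A\hat\sigma$. These data form a *locked pattern* if

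$$
W:=\operatorname{span}\big(\{e_1\}\cup\{\mathbf 1_B\circ A^\sigma\mathbf 1_{B'}:\ B,B'\text{ blocks}\}\big)
$$

has dimension $r$. □

The space $W$ is always a direct sum of subspaces $W_B$ supported on the blocks. Each $W_B$ is nonzero because $\mathbf 1_B^\top A^\sigma\mathbf 1_B>0$. Thus a pattern is locked exactly when every $W_B$ is a line.

**Theorem 2.** *For every $n\ge2$, the following statements hold for the arm driven at the shoulder.*

*i) Suppose that all $c_j$ are real and positive, and that $\gamma_j\ne0$ for $1<j<n$. Then the following are equivalent:*

- *(a) the rank condition holds;*
- *(b) the arm is STGC for all $V,D,d_u,d_m$;*
- *(c) the free arm is controllable;*
- *(d) there is no locked pattern.*

*ii) Suppose in addition that $c_j\le l_j$ for all $j$, and let $\omega:=A^{-1}e_1$. Then (a)–(d) hold if*

$$
|\omega_n|\ne|\omega_j|\quad\text{for all }j<n. \tag{9}
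$$

*In particular, they hold for $n$ identical uniform rods.*

*iii) In the full parameter space, with $c_j\in\mathbb C$, properties (a) and (b) hold outside a closed set of measure zero.*

Condition (9) has a direct meaning. After an impulsive shoulder torque is applied to the straight arm at rest, the angular speed of the last link must differ from that of every other link.

The proof avoids computing high-order brackets. We show that a loss of rank produces a totally geodesic submanifold, and we examine this submanifold where the inertia felt by the motor is smallest. Define

$$
Y:=X_{q_1}=M^{-1}e_1,\qquad g:=\langle q_1:q_1\rangle=Y_1>0,\qquad \tau:=SY .
$$

By (8), the Levi-Civita connection of $M$ is $\overline\nabla_aZ=\partial_aZ+M^{-1}S(a\circ Z)$. Together with (7), this gives

$$
\overline\nabla_a\mathbf 1=M^{-1}Sa,\qquad \overline\nabla_aY=M^{-1}\hat\tau a,\qquad \nabla g=2\,Y\circ\tau. \tag{10}
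$$

All these objects, as well as $\Delta$, are invariant under the rotations $q\mapsto q+s\mathbf 1$.

### A. The critical points of $g$

For a set $\mathcal P\subset\{2,\dots,n\}$, put $\mu_{n+1}:=0$ and define, for $j=n,\dots,2$,

$$
\alpha_j:=J_j+m_j|c_j|^2+\mu_{j+1}l_j^2,\qquad \beta_j:=m_jc_j+\mu_{j+1}l_j,
$$

$$
\mu_j:=\begin{cases}m_j+\mu_{j+1},& j\in\mathcal P,\\ m_j+\mu_{j+1}-|\beta_j|^2/\alpha_j,& j\notin\mathcal P.\end{cases}
$$

By induction and the Cauchy–Schwarz inequality, $\mu_j\ge0$ and $\alpha_j>0$.

Call the parameters *regular* if $\gamma_j\ne0$ for $1<j<n$, and $\beta_j\ne0$ for all $j\ge2$ and all $\mathcal P$. The arms in Theorem 2 i) are regular. Since $\mu_{j+1}$ depends only on the links after $j$, each equation $\beta_j=0$ defines a closed submanifold of real codimension two. So does each equation $\gamma_j=0$. Hence the regular parameters form a connected open set of full measure.

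**Lemma 1.** *Let the parameters be regular, let $q$ be a critical point of $g$ with $q_1=0$, and put $\mathcal P:=\{j:Y_j(q)=0\}$. Then $\tau_j\neq0$ exactly for $j\in\mathcal P$. Moreover, for $j\ge2$,*

$$
\mathrm e^{\mathrm iq_j}=\begin{cases}\pm\chi_j/|\chi_j|,&j\notin\mathcal P,\\ \pm\mathrm i\chi_j/|\chi_j|,&j\in\mathcal P,\end{cases}
\qquad \chi_j:=\overline{\beta_j}\prod_{1<k<j,\ k\notin\mathcal P}\gamma_k. \tag{11}
$$

*In particular, $g$ has finitely many critical points up to rotation.*

*Proof.* Note that $1\notin\mathcal P$. By (10), $\tau_j=0$ for $j\notin\mathcal P$. Take $\zeta_j:=Y_j\mathrm e^{\mathrm iq_j}$. Since $MY=e_1$,

$$
(A\zeta)_j=-\mathrm i\tau_j\mathrm e^{\mathrm iq_j}\qquad(j\ge2). \tag{12}
$$

We show by backward induction that $\pi_j=\mu_jv_j$ for $j\ge2$. This is trivial for $j=n+1$. If it holds for $j+1$, then (6) and $v_{j+1}=v_j+l_j\zeta_j$ give

$$
(A\zeta)_j=\alpha_j\zeta_j+\overline{\beta_j}v_j,\qquad \pi_j=(m_j+\mu_{j+1})v_j+\beta_j\zeta_j .
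$$

There are two cases.

- If $j\in\mathcal P$, then $\zeta_j=0$. Hence $(A\zeta)_j=\overline{\beta_j}v_j$ and $v_{j+1}=v_j$.
- If $j\notin\mathcal P$, then $(A\zeta)_j=0$. Hence $\zeta_j=-\overline{\beta_j}v_j/\alpha_j$ and $v_{j+1}=\gamma_jv_j/\alpha_j$.

In both cases $\pi_j=\mu_jv_j$, which completes the induction.

Now $v_2=l_1g>0$, so $\overline{\beta_j}v_j$ is a positive multiple of $\chi_j\ne0$. The two cases and (12) give all the claims. ∎

### B. The configurations of least rank

The next lemma uses Hermann's finite-generation argument [17] and the relation between symmetric products and geodesic invariance [18].

**Lemma 2.** *Let the parameters be regular and let $r:=\min_q\dim\Delta(q)$. There are a critical point $q^\circ$ of $g$, with $q_1^\circ=0$, and an $r$-dimensional totally geodesic immersed submanifold $N\ni q^\circ$, such that*

- *$T_qN=\Delta(q)$ for all $q\in N$;*
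- *$\mathbf 1$ and $Y$ are tangent to $N$;*
- *$g|_N$ attains its maximum at $q^\circ$.*

*Proof.* The entries of all gradients $\nabla f$, $f\in\mathcal F$, belong to the Noetherian ring generated over $\mathbb R$ by $\cos q_j$, $\sin q_j$ and $1/\det M$. The module spanned by these gradients is therefore generated by finitely many of them, say $\nabla f_1,\dots,\nabla f_L$.

Let $h\in\mathcal F$, and let $\phi_s$ be the flow of $X_h$. Since $\langle f_k:h\rangle\in\mathcal F$, there are smooth functions $a_{kj}$ such that

$$
\frac{d}{ds}\phi_s^*df_k=\phi_s^*d\langle f_k:h\rangle=\sum_ja_{kj}(\phi_s)\,\phi_s^*df_j .
$$

At each fixed point this is a linear differential equation, so the span of the covectors $\phi_s^*df_k$ does not depend on $s$. Hence $\phi_s$ preserves $\dim\Delta$.

It follows that the compact set $\Sigma:=\{q:\dim\Delta(q)=r\}$ is invariant under the flows of all $X_h$ and under rotations. Since $g\in\mathcal F$, every maximizer of $g$ on $\Sigma$ is a critical point of $g$ on $\mathbb T^n$: otherwise the flow of $X_g$ would increase $g$. Choose a maximizer $q^\circ$ with $q_1^\circ=0$. Let $N\subset\Sigma$ be its orbit under these flows and the rotations. By (F3), $N$ is an immersed submanifold, and $T_qN$ contains $\Delta(q)$ and $\mathbf 1$.

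We claim that $\dim N=r$. Choose $h_1,\dots,h_r\in\mathcal F$ with independent gradients at $q^\circ$. The fields $X_{h_k}$ are tangent to $N$ and their Gram matrix is invertible. Thus the restrictions $h_k|_N$ also have independent differentials. Near $q^\circ$, their common level set in $N$ is a connected manifold $Z$ of dimension $\dim N-r$.

On $Z$, every $df$ with $f\in\mathcal F$ is a combination of the $dh_k$. In particular, $q_1$ and $g$ are constant on $Z$. So $Z$ consists of maximizers of $g|_\Sigma$ with $q_1=0$, and it is finite by Lemma 1. This proves the claim, and hence $TN=\Delta$ along $N$.

Finally, gradient fields satisfy

$$
\overline\nabla_{X_f}X_h+\overline\nabla_{X_h}X_f=X_{\langle f:h\rangle}.
$$

The right-hand side is tangent to $N$. The second fundamental form of $N$ is symmetric and the $X_f$ span $TN$, so this form vanishes. ∎

### C. Proof of Theorem 2

To prove i), note that (a)⇒(b) is Theorem 1, and that (b)⇒(c) is immediate.

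**(c)⇒(d).** Suppose that there is a locked pattern. Let $\mathcal U$ be the $r$-dimensional space of vectors that are constant on each block. Let $Q$ be the set of configurations for which $\sigma_j\mathrm e^{\mathrm iq_j}$ is constant on each block. It is a torus with tangent space $\mathcal U$.

On $Q$, each block of $M$ and of $S$ is a scalar multiple of the corresponding block of $A^\sigma$. Hence $M\mathcal U\subset W$ and $S\mathcal U\subset W$, and $M\mathcal U=W$ by dimension. For $q\in Q$ and $\dot q\in\mathcal U$, equation (8) now gives $\ddot q\in\mathcal U$ for every $u$. Thus $TQ$ is invariant, and the free arm is not controllable.

**(d)⇒(a).** Suppose that $r<n$ in Lemma 2. We construct a locked pattern. All quantities below are evaluated at $q^\circ$, and $\Delta:=T_{q^\circ}N$.

*Step 1: the arm is collinear at $q^\circ$.* All $\chi_j$ are real. By (11), the links outside $\mathcal P$ are parallel to the first link, and those in $\mathcal P$ are perpendicular to it. So $M$ is block diagonal with respect to $\mathcal P$ and its complement.

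Since $N$ is totally geodesic and $Y$ is tangent to it, the operator $\overline\nabla Y=M^{-1}\hat\tau$ preserves $\Delta$. By Lemma 1, this operator is invertible on the coordinates in $\mathcal P$ and zero on the others. The coordinate projection onto $\mathcal P$ is therefore a polynomial in it. As $\mathbf 1\in\Delta$, we conclude that $\mathbf 1_{\mathcal P}\in\Delta$.

Rotating the links in $\mathcal P$ together changes only the off-diagonal blocks of $M$, and

$$
M(q^\circ+s\mathbf 1_{\mathcal P})=M+R\sin s,\qquad R:=\partial_{\mathbf 1_{\mathcal P}}M .
$$

By (7) and Lemma 1, $RY=-\tau$. Expanding $g=e_1^\top M^{-1}e_1$ gives

$$
g(q^\circ+s\mathbf 1_{\mathcal P})=g(q^\circ)+s^2\,\tau^\top M^{-1}\tau+O(s^3).
$$

But $q^\circ$ is a critical point of $g$ and maximizes $g|_N$, so the Hessian of $g$ is nonpositive on $\Delta$. Hence $\tau=0$ and $\mathcal P=\emptyset$. Consequently,

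$$
S=0,\qquad M=A^\sigma\ \text{ with }\ \sigma_j:=\mathrm e^{\mathrm iq_j^\circ}\in\{\pm1\},\qquad Y_j\ne0\ \text{ for all }j.
$$

*Step 2: $\Delta$ is closed under componentwise products.* If a vector field is tangent to a totally geodesic submanifold, so are its second covariant derivatives in tangent directions. Since $S=0$ at $q^\circ$, the Christoffel symbols vanish there. The second covariant derivatives of $\mathbf 1$ and $Y$ are thus the ordinary derivatives of the matrices $M^{-1}S$ and $M^{-1}\operatorname{diag}(SY)$ in (10). Using (7), we obtain for all $a,b\in\Delta$

$$
M^{-1}(a\circ Mb)-a\circ b\in\Delta, \tag{13}
$$

$$
a_1b_1Y-M^{-1}\big(b\circ M(a\circ Y)\big)\in\Delta. \tag{14}
$$

Taking $b=Y$ in (13) gives $a_1Y-a\circ Y\in\Delta$. So $a\mapsto a\circ Y$ maps $\Delta$ into itself. It is a bijection of $\Delta$, because no entry of $Y$ vanishes. Now (14), followed by (13), yields

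$$
a\circ Mb\in M\Delta,\qquad a\circ b\in\Delta\qquad\text{for all }a,b\in\Delta. \tag{15}
$$

*Step 3: the pattern.* By (15), $\Delta$ is a subalgebra of $(\mathbb R^n,\circ)$ that contains $\mathbf 1$. It is therefore spanned by the indicator vectors of a partition into $r$ blocks. The first inclusion in (15) and $e_1=MY$ show that the associated space $W$ lies in $M\Delta$. Hence $\dim W=r$, and the pattern is locked. This proves i).

To prove ii), suppose that there is a locked pattern. As above, $A^\sigma\mathcal U=W\ni e_1$. So

$$
(A^\sigma)^{-1}e_1=\sigma_1\,\sigma\circ\omega
$$

is constant on each block, and (9) forces $\{n\}$ to be a block.

For every other block $B$, the line $W_B$ is then spanned by $(\sigma_jl_j)_{j\in B}$, which has no zero entry. Since $e_1\in W$, the set $\{1\}$ is also a block. For each remaining block $B$, the line $W_B$ consequently contains $(\sigma_jb_j)_{j\in B}$ as well, so $b_j/l_j$ is constant on $B$. However,

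$$
\frac{b_j}{l_j}-\frac{b_{j+1}}{l_{j+1}}=\frac{m_jc_j}{l_j}+m_{j+1}\Big(1-\frac{c_{j+1}}{l_{j+1}}\Big)>0 .
$$

All blocks are thus singletons, contradicting $r<n$.

For identical uniform rods, normalize $m_j=l_j=1$. Then $c_j=1/2$, $J_j=1/12$ and $\gamma_j=-1/6$. At $q=0$ we have $S=0$ and $Y=\omega$, so the recursion in the proof of Lemma 1 applies with $\mathcal P=\emptyset$ and $\zeta=\omega$. Since $\alpha_j\ge1/3$, it gives $v_{j+1}=-\rho_jv_j$ with $0<\rho_j\le1/2$. Therefore $|\omega_1|=|v_2|$, and $|\omega_j|=(1+\rho_j)|v_j|$ for $j\ge2$. In particular, $|\omega_j|>|v_j|$ for $j\ge2$, and $|\omega_{j+1}|\le\frac34|v_j|$ for $2\le j<n$. It follows that

$$
|\omega_2|>|\omega_1|>|\omega_3|>|\omega_4|>\cdots,
$$

which implies (9).

To prove iii), consider all choices of $\mathcal P$ and of the signs in (11). They define finitely many configurations, each real-analytic on the connected set of regular parameters. By Lemmas 1 and 2, the rank condition holds as soon as $\Delta=\mathbb R^n$ at each of them.

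By ii), this is the case for identical uniform rods. So for each of these configurations we can choose $n$ bracket expressions in $\mathcal F$ whose gradients have nonzero determinant at those parameter values. This determinant is real-analytic in the regular parameters and is not identically zero. Its zero set thus has measure zero. The union of these finitely many zero sets and the nonregular parameters is the required closed null set. ∎

**Remark 3.** By compactness, finitely many brackets verify the rank condition. It therefore persists under perturbations of $M$ that are small in $C^k$, for a suitable $k$. Examples are small rotor inertias and slightly nonparallel joint axes. It also persists when motors are added. With Remark 2, this shows that almost every frictionless, undisturbed planar arm is STGC *if and only if* its set of actuated joints contains the shoulder. □

## V. An integral controller with prescribed settling time

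Let $d_u=0$ and $d_m=G\delta$, with $\delta\in\mathbb R^m$ constant and unknown. The rest of the model is known and the state is measured. Let $x_\star=(q_\star,0)$ satisfy $\nabla V(q_\star)=Gu_\star$, and write $|x|_\star:=\operatorname{dist}(q,q_\star)+\|p\|$.

Given a period $T>0$ and a family of inputs $\nu_x:[0,T]\to\mathbb R^m$ indexed by the state, consider the control law

$$
u(t)=u_\star+\nu_{x(kT)}(t-kT)+z_k,\qquad kT\le t<(k+1)T, \tag{16}
$$

with the integrator

$$
z_{k+1}=z_k-\frac{G^\dagger}{T}\Big[p((k+1)T)-p(kT)+\int_{kT}^{(k+1)T}\big(\nabla_qH+D\nabla_pH-G(u-z_k)\big)\,dt\Big]. \tag{17}
$$

Here $G^\dagger$ is a left inverse of $G$. The expression in brackets is a momentum residual of the kind used in [19].

**Theorem 3.** *Assume the rank condition, and assume that the linearization of the undisturbed system at $(x_\star,u_\star)$ is controllable. For every $T>0$ there are a family $\nu_x$ and a constant $\kappa$ such that the following statements hold for (1), (16), (17), for all $\delta$, $x(0)$ and $z_0$.*

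*i) $z_k=-\delta$ for $k\ge1$, and $x(t)=x_\star$ for $t\ge2T$.*

*ii) For every $\lambda>0$ and $t\ge0$,*

$$
|x(t)|_\star+\|z_{\lfloor t/T\rfloor}+\delta\|\le\kappa\,\mathrm e^{-\lambda(t-2T)}\big(|x(0)|_\star+\|z_0+\delta\|\big).
$$

*Proof.* We first choose $\nu_x$ so that $u_\star+\nu_x$ steers the undisturbed system from $x$ to $x_\star$ in time $T$, with

$$
\int_0^T\|\nu_x\|\le C|x|_\star . \tag{18}
$$

By linear controllability, there are $2n$ piecewise constant inputs whose linearized responses at time $T$ form a basis. The implicit function theorem then provides $\nu_x$ as a linear combination of them, satisfying (18), whenever $|x|_\star$ is below some $\varepsilon>0$.

For $|x|_\star\ge\varepsilon$, apply Theorem 1 i) with duration $T':=\min\{T,\,T_\star/(1+\|p\|)\}$, and hold $u=u_\star$ afterwards. By (3),

$$
\int_0^T\|\nu_x\|\le \frac c{T'}+T\|u_\star\|\le C(1+\|p\|),
$$

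which implies (18) in this region.

To prove i), substitute (1) in (17). The expression in brackets equals $TG(z_k+\delta)$, so $z_{k+1}=-\delta$. From time $T$ on, the disturbance is cancelled. The second period therefore ends at $x_\star$, and the state stays there because $\nu_{x_\star}=0$.

To prove ii), note that every solution of the undisturbed system with input $u_\star+w$ satisfies

$$
\sup_{0\le t\le T}|x(t)|_\star\le C\Big(|x(0)|_\star+\int_0^T\|w\|\Big). \tag{19}
$$

When the quantity in parentheses is small, this follows from Gronwall's inequality near $x_\star$. Otherwise it follows from (2) and the boundedness of $\mathbb T^n$.

Apply (19) with $w=\nu_{x(0)}+z_0+\delta$ on the first period and with $w=\nu_{x(T)}$ on the second. By (18), the total error on $[0,2T]$ is at most a constant $\kappa$ times its initial value. By i), it vanishes afterwards. ∎

**Remark 4.** If arbitrary constant $d_u$ and $d_m$ are unknown, integrating (1) over one period determines both. Theorem 1 ii) then allows any state to be reached at the end of the second period. Remaining there requires that it be an equilibrium of the disturbed system. □

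## VI. Examples

**The inverted $n$-link pendulum.** Take $n$ identical uniform rods with $D=0$ and $V=g_0\sum_jb_j\sin q_j$, where $g_0>0$ is the acceleration of gravity. The linearization at the upright position is

$$
A\ddot y=g_0\hat by+e_1u .
$$

By the Hautus test, it is controllable provided that $A\zeta=\lambda\hat b\zeta$, with $\lambda>0$ and $\zeta_1=0$, forces $\zeta=0$. Results of this kind appear in [7]; here is a direct verification.

Suppose that $\zeta_1=\dots=\zeta_{j-1}=0$. Row $j-1$ of (6) gives $\pi_j=0$, so $\pi_{j+1}=-m_jc_j\zeta_j$. Row $j$ becomes $\gamma_j\zeta_j=\lambda b_j\zeta_j$. Since $\gamma_j<0<\lambda b_j$, we get $\zeta_j=0$.

Theorems 2 and 3 therefore apply. For every $n$, the shoulder motor can bring this pendulum from any state to the upright position, in any prescribed time, and stabilize it there despite an unknown constant torque bias.

**Exceptional arms.** For $n=2$ and positive $c_1,c_2$, a locked pattern exists exactly when $A_{22}=l_1b_2$. The center of percussion of the folded forearm then lies on the shoulder axis. Starting from rest in this position, the free arm turns as a rigid body under every torque.

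For $n\ge3$, take $\sigma=\mathbf 1$ and let $\{n-1,n\}$ be the only block that is not a singleton. This pattern is locked exactly when

$$
\frac{A_{n-1,n-1}+l_{n-1}b_n}{b_{n-1}}=\frac{A_{nn}+l_{n-1}b_n}{b_n}.
$$

The equation can be met by choosing $J_{n-1}$ and $J_n$. It is the classical condition under which a bell and its clapper swing together and the bell does not ring [20]. The exceptional set in Theorem 2 iii) is thus nonempty for every $n$.

## VII. Conclusions and future work

For almost every planar arm, the gyroscopic forces allow a single shoulder motor to reach any state in any time, with the same small-time orders of torque and momentum as under full actuation. For nondegenerate arms with in-line centers of mass, locked patterns are the only obstruction. For non-exceptional arms with a known model, a sampled-data integral controller then gives global prescribed-time stabilization of equilibria with controllable linearization.

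The steering inputs come from an existence argument, and the constants $c$ and $\kappa$ may be very large. The controller is not a closed-form passivity-based law. Open problems include estimating these constants as functions of $n$, extending the exact criterion to $\gamma_j=0$ and to ideal point masses, and treating general spatial arms.
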